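# Nonconvex Acceleration under Max-Norm and Spectral Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign descent and Muon are commonly analyzed under smoothness in the $\ell_\infty$ or spectral norm, with stationarity measured in the dual norm. For nonconvex objectives, these analyses give $O(\epsilon^{-2})$ gradient evaluations. In the Euclidean norm, a Lipschitz Hessian improves this to $\epsilon^{-7/4}$ and a Lipschitz third derivative to $\epsilon^{-5/3}$, but transferring these rates to other norms costs a power of the dimension.

We show that the deterministic first-order complexities in the $\ell_\infty$ norm are $\Theta(\epsilon^{-7/4})$ and $\Theta(\epsilon^{-5/3})$, with no dimensional or logarithmic factor. For the spectral norm and its layer-wise version, our bounds match up to one logarithm of the dimension. The method is a momentum scheme whose preconditioner is learned by AdaGrad and controlled through Grothendieck's inequality. The speedup does not extend to all norms: we construct a norm, in polynomial dimension, for which $\Omega(\epsilon^{-2})$ evaluations remain necessary.

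## 1 Introduction

Given values and gradients of a nonconvex function $f$ that is smooth in a norm $\|\cdot\|$, we want to

$$
\text{find } w \text{ such that } \|\nabla f(w)\|_*\le\epsilon, \tag{1}
$$

where $\|\cdot\|_*$ is the dual norm. The basic method is steepest descent,

$$
w_{t+1}=w_t+\operatorname*{argmin}_{\|v\|\le\eta}\ \langle\nabla f(w_t),v\rangle .
$$

In the $\ell_\infty$ norm this is sign descent, and in the spectral norm it is the update underlying Muon (Bernstein and Newhouse, 2024; Jordan et al., 2024). In every norm it solves (1) in $O(\Delta L_1\epsilon^{-2})$ steps, where $\Delta$ bounds the initial suboptimality and $L_1$ is the Lipschitz constant of the gradient.

In the Euclidean norm, momentum does better once a higher derivative is also Lipschitz (Carmon et al., 2017). The proofs use the strong convexity of the squared norm. The $\ell_\infty$ ball has no substitute: a function that is $1$-strongly convex in $\ell_\infty$ varies by $\Omega(d)$ on it. Indeed, smooth *convex* minimization in $\ell_\infty$ admits essentially no acceleration (Guzmán and Nemirovski, 2015). One can run a Euclidean method to accuracy $\epsilon/\sqrt d$, but the resulting factor $d^{7/8}$ defeats the purpose of choosing the norm. To our knowledge, no dimension-free improvement over $\epsilon^{-2}$ is known for nonconvex $f$ in either geometry. This leads to the question: *Does higher-order smoothness accelerate nonconvex optimization in the $\ell_\infty$ and spectral norms, and what is the optimal rate?*

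Our approach uses the fact that a preconditioner only needs to match the Hessian near the current point. AdaGrad learns such a preconditioner along the way. Its cost is a sum of Hessian quadratic forms, and Grothendieck's inequality bounds this sum by $O(L_1)$.

We prove the following.

1. In the $\ell_\infty$ norm, deterministic methods solve (1) with $O(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4})$ queries if the Hessian is $L_2$-Lipschitz, and with $O(\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3})$ queries if the third derivative is $L_3$-Lipschitz. A two-sided form of AdaGrad extends both bounds to layer-wise spectral norms, at the cost of a factor $O(\log d)$.
2. Both rates are optimal among deterministic methods, up to an absolute constant in $\ell_\infty$ and up to that logarithm in spectral norms.
3. There is a norm, in dimension polynomial in $\Delta L_1\epsilon^{-2}$, in which steepest descent remains optimal among deterministic methods under either assumption.

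## 2 Related Work

**Nonconvex acceleration.** The Euclidean rate $\tilde O(\epsilon^{-7/4})$ was obtained by Agarwal et al. (2017), Carmon et al. (2017, 2018) and Jin et al. (2018). Li and Lin (2023) removed the logarithm using restarts and averaging. Carmon et al. (2017) also proved the rate $\tilde O(\epsilon^{-5/3})$. We use their idea of turning a failed convexity inequality into a negative-curvature step. Our momentum scheme follows the online-to-nonconvex conversion of Cutkosky et al. (2023), in which an online learner chooses the increments. Ahn et al. (2024) relate this view to Adam.

**Non-Euclidean smoothness.** Bernstein et al. (2018), Balles et al. (2020) and Xie et al. (2025a) analyze sign methods and Adam under coordinate-wise or $\ell_\infty$ smoothness. Kovalev (2025) treats Muon and general norms. With exact gradients, the nonconvex guarantees in these works are of order $\epsilon^{-2}$.

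**Adaptive preconditioning.** AdaGrad is due to Duchi et al. (2011) and McMahan and Streeter (2010). Matrix versions include Shampoo (Gupta et al., 2018) and ASGO (An et al., 2025). Liu et al. (2024) and Jiang et al. (2025) prove an $\ell_1$-stationarity bound $\tilde O(\Delta\|\mathbf L\|_1\epsilon^{-2})$ for AdaGrad when a single matrix $\operatorname{diag}(\mathbf L)$ bounds all Hessians. From Liu et al. we borrow the technique of bounding the preconditioner's trace by the decrease in $f$ plus a logarithm of that same trace.

Xie et al. (2025b) show that such a global matrix bound permits convex acceleration where norm smoothness does not. They also prove a matrix inequality of the same type as our Lemma E.2. Our online learner is optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013; Mohri and Yang, 2016), and we cancel its regret against curvature terms as in Joulani et al. (2020).

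**Lower bounds.** Carmon et al. (2021) proved Euclidean lower bounds of order $\epsilon^{-12/7}$ and $\epsilon^{-8/5}$. Our hard function is a variant of theirs. A preprint of Zhou (2026) reports the sharp Euclidean exponents, from which the $\ell_\infty$ lower bound could also be obtained by an embedding. Our proof is direct and does not use that result. It also gives the $\epsilon^{-2}$ bound for general norms, which has no Euclidean counterpart.

## 3 Preliminaries

### 3.1 Notations

The parameter is a list of real matrices of sizes $m_j\times n_j$. We view it as one block-diagonal $m\times n$ matrix, where $m=\sum_jm_j$ and $n=\sum_jn_j$. The space $\mathcal W$ of such matrices has dimension $d=\sum_jm_jn_j$, and $m+n\le2d$. It carries the Frobenius inner product.

We write $\|w\|$ for the spectral norm, which is the largest spectral norm of a block. Its dual $\|w\|_*$ is the sum of the nuclear norms of the blocks.

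In the **coordinate-wise case** all blocks are $1\times1$, so these are the $\ell_\infty$ and $\ell_1$ norms on $\mathbb R^d$. We call every other case a **matrix case**, and set

$$
\Lambda=1\ \text{ in the coordinate-wise case},\qquad \Lambda=\log(4d)\ \text{ in the matrix case}.
$$

The norm of a multilinear form is its largest absolute value on arguments of norm at most one. The letters $c,C,C_0$ and the notation $O(\cdot)$ refer to absolute constants.

### 3.2 Problem Settings and Assumptions

A query at $w$ returns $f(w)$ and $\nabla f(w)$. We count queries and assume exact arithmetic. Methods start from $0$ and know the constants below.

**Assumption 3.1 (Bounded gap).** $f(0)-\inf f\le\Delta$.

**Assumption 3.2 (Smoothness).** $f$ is twice differentiable and $\|\nabla^2f(w)\|\le L_1$ for all $w$.

**Assumption 3.3 (Smoothness of order $p\in\{2,3\}$).** $f$ is $p$ times differentiable and $\|\nabla^pf(w)-\nabla^pf(w')\|\le L_p\|w-w'\|$ for all $w,w'$.

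Assumption 3.2 is much weaker than a global diagonal bound on the Hessian. Consider the cross-entropy loss $\log\sum_je^{w_j}-w_1$ in the $\ell_\infty$ norm, with $d\ge2$. Its derivatives of order at least two are joint cumulants of bounded variables, so $L_1,L_2,L_3=O(1)$. However, each diagonal entry of its Hessian equals $1/4$ somewhere, so every global diagonal bound has trace at least $d/4$.

We state the results in terms of

$$
R_p=\Big(\frac{\epsilon}{L_p}\Big)^{1/p},\qquad A_p=\frac{\Delta}{\epsilon R_p},\qquad B_p=\sqrt{\frac{L_1R_p}{\epsilon}} .
$$

Here $A_p$ counts moves of length $R_p$, and $B_p$ will be the cost of one move. Both grow without bound as $\epsilon\to0$, and

$$
A_2B_2=\frac{\Delta L_1^{1/2}L_2^{1/4}}{\epsilon^{7/4}},\qquad
A_3B_3=\frac{\Delta L_1^{1/2}L_3^{1/6}}{\epsilon^{5/3}},\qquad
A_pB_p^2=\frac{\Delta L_1}{\epsilon^2}.
$$

Both of our methods are built from the following routine.

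> **Algorithm 1: $\mathrm{Epoch}(f,w_0,r,T)$**
>
> 1. Set $\eta=r/T$, $g_0=\nabla f(w_0)$ and $G_0=0$. Set $P_0=\lambda I_m$ and $Q_0=\lambda I_n$, where $\lambda=L_1/(m+n)$.
> 2. For $t=1,\dots,T$:
>    - Let $v_t$ minimize $\langle G_{t-1}+g_{t-1},v\rangle+\frac12\langle v,P_{t-1}v+vQ_{t-1}\rangle$ over $\{v\in\mathcal W:\|v\|\le\eta\}$.
>    - Set $w_t=w_{t-1}+v_t$, $g_t=\nabla f(w_t)$, $G_t=G_{t-1}+g_t$ and $e_t=g_t-g_{t-1}$.
>    - Choose a splitting $e_t/\eta=X_t+X_t'$ in $\mathcal W$ that minimizes $\operatorname{tr}P_t+\operatorname{tr}Q_t$, where
>    $$P_t=(P_{t-1}^2+X_tX_t^\top)^{1/2},\qquad Q_t=(Q_{t-1}^2+X_t'^\top X_t')^{1/2}.$$
> 3. Set $Z_t=(P_T+Q_T)^{-1}e_t/\eta$ in the coordinate-wise case and $Z_t=P_t^{-1}X_t$ in the matrix case. Set $u_t=v_t-6\eta Z_t$.
> 4. Output the point $w^+$ of least $f$-value among $w_0,\dots,w_T$ and the probes $w_0\pm\sqrt T\,v_t$, $w_0\pm\sqrt T\,u_t$ for $1\le t\le T$.

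## 4 Acceleration with a Lipschitz Hessian

Let $C_0\ge1$ be the absolute constant of Lemma B.1, and define

$$
T(r,\epsilon)=\Big\lceil 8C_0\big(1+\Lambda\sqrt{L_1r/\epsilon}\big)\Big\rceil. \tag{2}
$$

The *restarted method* runs Algorithm 1 with $r=R_2$ and $T=T(R_2,\epsilon)$. It stops if the average $\bar w=\frac1T\sum_{t=1}^Tw_t$ satisfies (1). Otherwise it starts a new epoch from $w^+$.

### 4.1 Coordinate-wise Cases

For scalar blocks the best splitting is the equal one. With $D_t=P_t+Q_t$, the update becomes

$$
v_{t,j}=-\operatorname{clip}_{[-\eta,\eta]}\Big(\frac{G_{t-1,j}+g_{t-1,j}}{D_{t-1,j}}\Big),\qquad
D_{t,j}^2=\frac{L_1^2}{d^2}+\frac1{\eta^2}\sum_{s\le t}e_{s,j}^2. \tag{3}
$$

This is clipped momentum, scaled by AdaGrad applied to gradient differences. It takes $O(d)$ arithmetic operations per query.

**Theorem 4.1 (Lipschitz Hessian, $\ell_\infty$ norm).** *In the coordinate-wise case, under Assumptions 3.1–3.3 with $p=2$, the restarted method finds $w$ with $\|\nabla f(w)\|_1\le\epsilon$ in $O((1+A_2)(1+B_2))$ queries. When $A_2,B_2\ge1$, this is*

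$$
O\big(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}\big).
$$

The bound improves on steepest descent by the factor $B_2$, in every dimension.

### 4.2 Matrix Cases

For matrices, curvature can be attached to rows or to columns. Algorithm 1 therefore divides each gradient difference between a left and a right preconditioner. Finding the splitting and finding $v_t$ are convex problems that need no queries. They do cost more arithmetic than a Muon step.

**Theorem 4.2 (Lipschitz Hessian, spectral norms).** *For any block structure, under Assumptions 3.1–3.3 with $p=2$, the restarted method solves (1) in $O((1+A_2)(1+\Lambda B_2))$ queries. When $A_2,B_2\ge1$, this is*

$$
O\big(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}\log(4d)\big).
$$

Rescaling the blocks gives the same result for any weighted maximum of layer norms.

**Table 1.** Queries needed to reach $\|\nabla f\|_*\le\epsilon$, showing the dependence on $\epsilon$ and $d$.

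| Result | Norm | Lipschitz Hessian | Lipschitz third derivative |
|---|---|---|---|
| Steepest descent | any | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Euclidean methods at accuracy $\epsilon/\sqrt d$ | $\ell_\infty$ | $O(d^{7/8}\epsilon^{-7/4})$ | $\tilde O(d^{5/6}\epsilon^{-5/3})$ |
| Theorems 4.1 and 5.1 | $\ell_\infty$ | $O(\epsilon^{-7/4})$ | $O(\epsilon^{-5/3})$ |
| Theorems 4.2 and 5.1 | spectral | $O(\epsilon^{-7/4}\log d)$ | $O(\epsilon^{-5/3}\log d)$ |
| Theorem 6.1 | $\ell_\infty$, spectral | $\Omega(\epsilon^{-7/4})$ | $\Omega(\epsilon^{-5/3})$ |
| Theorem 6.2 | worst norm | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |

## 5 Acceleration with a Lipschitz Third Derivative

An epoch either decreases $f$ or finds nearby points whose *average* gradient is small. At radius $R_2$, this average is close to the gradient at the average point. At radius $R_3$, it need not be.

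We therefore subtract the average gradient from $f$ as a linear term and continue at a smaller radius. If $f$ were convex, the tilted function could then decrease only slightly. A larger decrease exposes negative curvature.

Set $\epsilon_0=\epsilon/23$ and $r_0=(10^{-20}\epsilon_0/L_3)^{1/3}$. We have not optimized the constants. Let

$$
\epsilon_k=2^{-k}\epsilon_0,\qquad r_k=8^{-k}r_0,\qquad \tau_k=\epsilon_kr_k,\qquad K=\min\{k\ge0:L_1r_k\le\epsilon_0\},
$$

and write $D_f(y,w)=f(y)-f(w)-\langle\nabla f(w),y-w\rangle$.

> **Algorithm 2: one round from $x$**
>
> Set $y=x$, $k=0$ and $b_0=0$. Stage $k$ uses the function $f_k(w)=f(w)-\langle b_k,w-x\rangle$. Repeat:
>
> 1. Run $\mathrm{Epoch}(f_k,y,r_k,T(r_k,\epsilon_k))$. The epoch *succeeds* if $f_k(w^+)\le f_k(y)-\tau_k$, and *stalls* otherwise.
> 2. If it stalls, store its iterates and set $b_{k+1}=b_k+G_T/T$. If $k=K$, stop the whole method and output $y$. Otherwise increase $k$ by one.
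> 3. If it succeeds, set $y=w^+$. End the round in either of these cases:
>    - If $k=0$, return $y$.
>    - If this is the 384th success of stage $k$, let $w$ minimize $D_f(y,w)$ among the iterates stored in stage $k-1$. Put $u=(y-w)/\|y-w\|$. Return the point of least $f$-value among $y\pm10^5r_0u$ and $w\pm10^5r_0u$.

**Theorem 5.1 (Lipschitz third derivative).** *Under Assumptions 3.1–3.3 with $p=3$, repeating Algorithm 2, each time from the point last returned, solves (1) in $O((1+A_3)(1+\Lambda B_3))$ queries. When $A_3,B_3\ge1$, this is*

$$
O\big(\Lambda\,\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}\big).
$$

**Comparison with Euclidean methods.** Carmon et al. (2017) add a strongly convex quadratic and use linear convergence. Recursive regularization (Allen-Zhu, 2018) also relies on strong convexity. Algorithm 2 adds only linear terms, in the manner of Brøndsted and Rockafellar (1965), and these are equally effective in every norm.

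**Remark 5.2 (Technical contribution).** The geometry enters only through the analysis of one epoch. The directions $Z_t$ certify the size of the learned preconditioner, and Grothendieck's inequality bounds their total curvature. The remaining step would need convexity only along $u_t$ and $v_t$. These directions are known, so the algorithm tests them and gains a decrease whenever convexity fails.

## 6 Lower Bounds

We count the output of a method as its last query.

**Theorem 6.1 (Optimality).** *Let $p\in\{2,3\}$ and $A_p,B_p\ge C$. Suppose $\sum_j\min(m_j,n_j)\ge C\Delta L_1\epsilon^{-2}$. For every deterministic method there is a function on $\mathcal W$ satisfying Assumptions 3.1–3.3 on which the method needs at least $cA_pB_p$ queries to solve (1).*

Together with Theorems 4.1 and 5.1, this determines the high-dimensional complexity in $\ell_\infty$ up to an absolute constant, jointly in $\Delta,L_1,L_p$ and $\epsilon$.

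**Theorem 6.2 (No acceleration in general norms).** *Let $p\in\{2,3\}$ and $A_p,B_p\ge C$. There is a norm on $\mathbb R^d$, with $d\le C(\Delta L_1\epsilon^{-2})^{10}$, for which the following holds. For every deterministic method there is a function satisfying Assumptions 3.1–3.3 in this norm on which the method needs at least $c\Delta L_1\epsilon^{-2}$ queries to solve (1).*

Thus our upper bounds cannot extend to all norms, even with polylogarithmic factors in $d$.

## 7 Conclusion

Under higher-order smoothness, the optimal deterministic exponents in the $\ell_\infty$ and spectral norms are $7/4$ and $5/3$. Over all norms, the optimal exponent is $2$. Our results concern exact oracles and query counts. We do not know whether the logarithm in the matrix case is necessary, and our lower bounds do not cover randomized methods.

## A Proof Preliminaries

**Notations.** For one run of Algorithm 1, put

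$$
S_t=\operatorname{tr}P_t+\operatorname{tr}Q_t,\qquad \|v\|_t^2=\langle v,P_tv+vQ_t\rangle,\qquad Y_t=P_t^{-1}X_t .
$$

Then $S_0=L_1$. The matrices $P_t,Q_t$ are block diagonal. They are nondecreasing in $t$ because the square root is operator monotone. Hence

$$
\|v\|_t^2\le S_t\|v\|^2,\qquad 0\le\|v\|_t^2-\|v\|_{t-1}^2\le(S_t-S_{t-1})\|v\|^2. \tag{4}
$$

**Lemma A.1 (Splitting).** *We have $e_t=\eta(P_tY_t+Y_tQ_t)$, and*

$$
Y_tY_t^\top=P_t^{-1}(P_t^2-P_{t-1}^2)P_t^{-1},\qquad Y_t^\top Y_t=Q_t^{-1}(Q_t^2-Q_{t-1}^2)Q_t^{-1}, \tag{5}
$$

$$
S_t-S_{t-1}\le\|Y_t\|_t^2\le2(S_t-S_{t-1}). \tag{6}
$$

*Proof.* The map $X\mapsto\operatorname{tr}(P_{t-1}^2+XX^\top)^{1/2}$ is the nuclear norm of $[P_{t-1}\ X]$. It is convex and coercive, with gradient $(P_{t-1}^2+XX^\top)^{-1/2}X\in\mathcal W$. The same holds on the right side. So a best splitting exists and satisfies $P_t^{-1}X_t=X_t'Q_t^{-1}$. This gives the formula for $e_t$ and (5).

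By (5),

$$
\operatorname{tr}(P_tY_tY_t^\top)=\operatorname{tr}P_t-\operatorname{tr}(P_{t-1}P_t^{-1}P_{t-1}).
$$

The last trace is at most $\operatorname{tr}P_{t-1}$, since $P_t^{-1}\preceq P_{t-1}^{-1}$. It is at least $2\operatorname{tr}P_{t-1}-\operatorname{tr}P_t$, since $(P_t-P_{t-1})P_t^{-1}(P_t-P_{t-1})\succeq0$. Adding the corresponding bounds for $Q_t$ gives (6). ∎

**Lemma A.2 (Regret).** *For every $s\le T$,*

$$
\sum_{t=1}^s\langle g_t,v_t\rangle+\eta\|G_s\|_*\le4\eta^2S_T .
$$

*Proof.* Let $\Phi_t=\min_{\|v\|\le\eta}\{\langle G_t,v\rangle+\frac12\|v\|_t^2\}$, with minimizer $z_t$. Then $\Phi_0=0$.

Let $\phi_t$ be the objective that defines $v_t$. Using $G_t=G_{t-1}+g_{t-1}+e_t$, monotonicity of the norms, and strong convexity of $\phi_t$,

$$
\Phi_t\ge\phi_t(z_t)+\langle e_t,z_t\rangle\ge\phi_t(v_t)+\tfrac12\|z_t-v_t\|_{t-1}^2+\langle e_t,z_t\rangle .
$$

Also $\phi_t(v_t)\ge\Phi_{t-1}+\langle g_{t-1},v_t\rangle$. Since $\|z_t-v_t\|\le2\eta$, (4) gives

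$$
\Phi_t-\Phi_{t-1}\ge\langle g_t,v_t\rangle+\langle e_t,z_t-v_t\rangle+\tfrac12\|z_t-v_t\|_t^2-2\eta^2(S_t-S_{t-1}).
$$

Completing the square with Lemma A.1, the two middle terms sum to at least $-\frac12\eta^2\|Y_t\|_t^2\ge-\eta^2(S_t-S_{t-1})$. Therefore $\sum_{t\le s}\langle g_t,v_t\rangle\le\Phi_s+3\eta^2S_s$. Finally, $\Phi_s\le-\eta\|G_s\|_*+\frac12\eta^2S_s$ by (4). ∎

**Lemma A.3 (Certificate for the trace).** *Let $\Gamma=1$ in the coordinate-wise case and $\Gamma=2+\log(S_T/\lambda)$ in the matrix case. Then $\|Z_t\|\le1$ for all $t$, and*

$$
\sum_t\langle Z_t,e_t\rangle\ge\eta(S_T-L_1),\qquad \sum_tZ_tZ_t^\top\preceq\Gamma^2I,\qquad \sum_tZ_t^\top Z_t\preceq\Gamma^2I .
$$

*Proof.* In the coordinate-wise case, (3) gives $\sum_tZ_{t,j}^2\le1$ for each $j$, and

$$
\sum_t\langle Z_t,e_t\rangle=\eta\sum_j\frac{D_{T,j}^2-D_{0,j}^2}{D_{T,j}}\ge\eta\sum_j(D_{T,j}-D_{0,j})=\eta(S_T-L_1).
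$$

In the matrix case $Z_t=Y_t$, so $\|Z_t\|\le1$ by (5). Since $\langle Y_t,e_t\rangle=\eta\|Y_t\|_t^2$, the first inequality follows from (6). For the other two, combine (5) with Lemma E.2, applied to $(P_t^2)$ and $(Q_t^2)$ with $a=\lambda^2$ and $b=S_T^2$. ∎

## B Proof of Theorems 4.1 and 4.2

We first show that an epoch with little decrease has small gradient sums. The main step is to bound $S_T$ in terms of that decrease.

**Lemma B.1 (One epoch).** *Suppose Assumption 3.2 holds and $\nabla^2f$ is $M$-Lipschitz. Algorithm 1 makes at most $6T$ queries and satisfies $\|w_t-w_0\|\le r$ and $\|w^+-w_0\|\le7r$. Let $\delta=f(w_0)-f(w^+)\ge0$. There is an absolute constant $C_0\ge1$ such that, for all $s\le T$,*

$$
\max\Big\{f(w_s)-f(w_0),\ \frac rT\|G_s\|_*\Big\}\le10\delta+C_0\Big(\frac{\Lambda^2L_1r^2}{T^2}+\frac{Mr^3}{T}\Big). \tag{7}
$$

*Proof.* There are $T+1$ iterates and $4T$ probes. The distance bounds follow from $\|v_t\|\le\eta$ and $\|u_t\|\le7\eta$. Put $H=\nabla^2f(w_0)$, $q(u)=\langle Hu,u\rangle$ and $E=Mr^3/T$.

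*Step 1: descent.* Along the path of the iterates, the Hessian differs from $H$ by at most $Mr$. Taylor's theorem gives

$$
f(w_t)-f(w_{t-1})\le\langle g_t,v_t\rangle-\tfrac12q(v_t)+\tfrac12Mr\eta^2,\qquad \|e_t-Hv_t\|_*\le Mr\eta. \tag{8}
$$

Sum the first inequality and apply Lemma A.2. Since $TMr\eta^2=E$,

$$
f(w_s)-f(w_0)+\eta\|G_s\|_*\le4\eta^2S_T-\tfrac12\sum_{t\le s}q(v_t)+E. \tag{9}
$$

Taking $s=T$ and using $f(w_T)\ge f(w_0)-\delta$,

$$
\tfrac12\sum_{t\le T}q(v_t)\le4\eta^2S_T+\delta+E. \tag{10}
$$

*Step 2: probes.* Let $u$ be any $u_t$ or $v_t$. Both points $w_0\pm\sqrt T u$ have value at least $f(w_0)-\delta$. Averaging their Taylor expansions gives $-\delta\le\frac T2q(u)+\frac M6(7r/\sqrt T)^3$. Hence

$$
-\tfrac12q(u)\le\frac{\delta+58E}{T}. \tag{11}
$$

*Step 3: the trace.* Lemma A.3 and (8) give

$$
\eta^2(S_T-L_1)\le\eta\sum_t\langle Z_t,Hv_t\rangle+E.
$$

By the definition of $u_t$,

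$$
6\eta\langle Z_t,Hv_t\rangle=\tfrac12q(v_t)-\tfrac12q(u_t)+18\eta^2q(Z_t).
$$

Lemmas A.3 and E.1 give $\sum_tq(Z_t)\le4L_1\Gamma^2$. Combining these facts with (10) and (11),

$$
6\eta^2S_T\le6\eta^2L_1+6E+(4\eta^2S_T+\delta+E)+(\delta+58E)+72\eta^2L_1\Gamma^2 .
$$

Since $\Gamma\ge1$, we get $2\eta^2S_T\le2\delta+65E+78\eta^2L_1\Gamma^2$.

Write $x=S_T/L_1\ge1$. In both cases $\Gamma\le3\Lambda+\log x$, so $78\Gamma^2\le x+C\Lambda^2$. Absorbing the term $\eta^2L_1x=\eta^2S_T$ on the left yields

$$
\eta^2S_T\le2\delta+65E+C\Lambda^2L_1\eta^2. \tag{12}
$$

*Step 4: conclusion.* Substituting (11) and (12) into (9) gives

$$
f(w_s)-f(w_0)+\eta\|G_s\|_*\le9\delta+C_0(\Lambda^2L_1\eta^2+E).
$$

Since $f(w_s)-f(w_0)\ge-\delta$, this proves (7). ∎

**Proof of Theorems 4.1 and 4.2.** Here $M=L_2$ and $L_2r^2=\epsilon$. By (2), the last term of (7) is at most $\epsilon r/4$.

Expand each $g_t$ around $\bar w$. The linear terms cancel in the average, and $\|w_t-\bar w\|\le r$. Therefore

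$$
\|G_T/T-\nabla f(\bar w)\|_*\le\tfrac12L_2r^2=\epsilon/2 .
$$

If $\bar w$ fails (1), then $\|G_T/T\|_*>\epsilon/2$, and (7) gives $\delta\ge\epsilon r/40$. By Assumption 3.1 this happens at most $40A_2$ times. Each epoch, including the test of $\bar w$, costs at most $6T+1=O(1+\Lambda B_2)$ queries. ∎

## C Proof of Theorem 5.1

We show that every round of Algorithm 2 either outputs a solution of (1) or decreases $f$ by $\tau_0$.

**Lemma C.1 (Stalled epochs).** *Suppose an epoch of stage $k$, started at $w_0$, stalls. Then, for all $s\le T$,*

$$
\|G_s\|_*\le11\epsilon_kT,\qquad -\tau_k\le f_k(w_s)-f_k(w_0)\le11\tau_k. \tag{13}
$$

*Moreover, for every $y\in\mathcal W$,*

$$
\frac1T\sum_{t=1}^TD_f(y,w_t)\le f_{k+1}(y)-f_{k+1}(w_0)+23\tau_k. \tag{14}
$$

*Proof.* A linear term does not change the Hessian. By Lemma E.3, Lemma B.1 therefore applies to $f_k$ with $M=\sqrt{2L_1L_3}$. Since $L_3r_k^3\le\epsilon_k$, the choice (2) bounds the last term of (7) by

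$$
\frac{\tau_k}{64C_0}+\frac{\tau_k}{8}\sqrt{\frac{2L_3r_k^3}{\epsilon_k}}\le\tau_k .
$$

A stalled epoch has $\delta<\tau_k$, so (13) follows.

Since $D_f=D_{f_k}$ and $b_{k+1}-b_k=G_T/T$, the left side of (14) equals

$$
f_{k+1}(y)-f_{k+1}(w_0)+\frac1T\sum_t\big(f_k(w_0)-f_k(w_t)\big)+\frac1T\sum_t\langle g_t,w_t-w_0\rangle ,
$$

where $g_t=\nabla f_k(w_t)$. The first average is at most $\tau_k$. By (13), the second is

$$
\frac1T\sum_{s=1}^T\langle G_T-G_{s-1},v_s\rangle\le22\epsilon_kT\eta=22\tau_k .\qquad∎
$$

**Lemma C.2 (Function values within a round).** *In a round started at $x$, we have $\|b_k\|_*\le22\epsilon_0$ for every $k$. Every current point $y$ and every stored iterate has $f$-value at most $f(x)+17000\tau_0$.*

*Proof.* The first claim follows by summing $\|b_{k+1}-b_k\|_*\le11\epsilon_k$.

A success in stage $0$ ends the round with a decrease, so suppose stage $0$ stalls. The current point then travels at most $\sum_{k\ge1}384\cdot7r_k=384r_0$. All points in question therefore lie within $R=385r_0$ of $x$.

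During a stage, $f_k(y)$ does not increase. Passing from $f_k$ to $f_{k+1}$ raises it by at most $11\epsilon_kR$. Hence $f_k(y)\le f(x)+22\epsilon_0R$ throughout. By (13), stored iterates exceed this bound by at most $11\tau_0$.

At all these points, $f\le f_k+22\epsilon_0R$. The total excess is at most $(44\cdot385+11)\tau_0\le17000\tau_0$. ∎

**Lemma C.3 (Negative curvature).** *If stage $k+1$ has 384 successes, then the returned point has value at most $f(x)-\tau_0$.*

*Proof.* Stage $k+1$ starts from the initial point of the stalled epoch of stage $k$. It decreases $f_{k+1}$ by at least $384\tau_{k+1}=24\tau_k$. By (14), the selected iterate $w$ satisfies $D_f(y,w)\le-\tau_k$. In particular $y\ne w$, and

$$
\ell:=\|y-w\|\le384\cdot7r_{k+1}+r_k=337r_k .
$$

Let $\varphi(s)=f(w+su)$ and $\gamma=\epsilon_0/(337^2r_0)$. Since $D_f(y,w)=\int_0^\ell(\ell-s)\varphi''(s)\,ds$, some $s\in[0,\ell]$ has

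$$
\varphi''(s)\le-2\tau_k/\ell^2\le-2\gamma .
$$

The derivative of $\varphi''$ is $L_3$-Lipschitz. So on $[0,\ell]$, the function $\varphi''$ differs from its chord by at most $L_3\ell^2/8\le\gamma$. Hence $\varphi''\le-\gamma$ at an endpoint.

Let $z\in\{w,y\}$ be the corresponding point and let $\rho=10^5r_0$. The odd Taylor terms cancel, so Lemma C.2 gives

$$
\frac{f(z+\rho u)+f(z-\rho u)}2\le f(z)-\frac{\gamma\rho^2}2+\frac{L_3\rho^4}{24}\le f(x)+(17000-44000+1)\tau_0 .\qquad∎
$$

**Proof of Theorem 5.1.** Suppose stage $K$ stalls. Then $b_{K+1}=\frac1T\sum_t\nabla f(w_t)$ and $\|w_t-y\|\le r_K$. By Lemma C.2,

$$
\|\nabla f(y)\|_*\le22\epsilon_0+L_1r_K\le\epsilon .
$$

Every other round decreases $f$ by at least $\tau_0$, either through a success in stage $0$ or by Lemma C.3. There are therefore at most $1+\Delta/\tau_0=O(1+A_3)$ rounds.

Each stage has at most 384 epochs, and $T(r_k,\epsilon_k)=O(1+2^{-k}\Lambda B_3)$. Also $K=O(\log(2+B_3))$. Hence one round costs $O(1+\Lambda B_3)$ queries. ∎

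## D Proof of Theorems 6.1 and 6.2

Both proofs hide the same function behind a linear map that is chosen as the queries arrive. Only the map and the norm differ.

### D.1 The Hard Function

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with $\psi(0)=0$, with $\psi=1$ on $(-\infty,-1]\cup[1,3]$, and with $\psi=0$ on $[4,\infty)$. For integers $k\ge1$ and $N\ge2k$, define on $\mathbb R^N$

$$
h(x)=\frac{(x_1-4)^2}{2k}+\frac12\sum_{i=1}^{N-1}(x_{i+1}-x_i)^2+\frac1{k^2}\sum_{i=1}^N\int_{x_i}^4\psi(s)\,ds .
$$

Then $h\ge0$ and $h(0)\le12N/k^2$. If $x_i=0$ for all $i\ge t$, then $\partial_ih(x)=0$ for all $i>t$.

A *short interval* is a set of at most $k$ consecutive indices in $\{1,\dots,N\}$.

**Lemma D.1 (Large gradient).** *If $x_{N-1}=x_N=0$, then some short interval $I$ has $\sum_{i\in I}\partial_ih(x)<-1/(12k)$.*

*Proof.* Put $s_0=x_1-4$ and $s_i=k(x_{i+1}-x_i)$ for $1\le i<N$. For $1\le i<N$,

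$$
k\,\partial_ih(x)=s_{i-1}-s_i-\psi(x_i)/k .
$$

Suppose the claim fails. Splitting $(i,j]$ into short intervals gives, for $0\le i\le j<N$,

$$
s_j\le s_i-\frac1k\sum_{l=i+1}^j\psi(x_l)+\frac1{12}\Big\lceil\frac{j-i}k\Big\rceil. \tag{15}
$$

In particular, if $\psi(x_l)=1$ for all $l\in(i,j]$, then

$$
s_j\le s_i+\frac1{12}-\frac{11}{12}\cdot\frac{j-i}k. \tag{16}
$$

Let $i_0$ be the last index with $x_{i_0}\ge3$, or $0$ if there is none. Let $j_1\ge i_0$ be the first index with $x_{j_1+1}<1$. Then $j_1\le N-2$, and $x_l\in[1,3)$ for $l\in(i_0,j_1]$. Inequality (16) gives $s_{j_1}\le-11/12$ in each of the three possible cases:

- If $i_0=0$, use $s_0<-1$.
- If $i_0\ge1$ and $j_1-i_0\ge2k$, use $s_{i_0}<0$.
- Otherwise, the at most $2k$ numbers $s_{i_0},\dots,s_{j_1}$ sum to less than $-2k$. Use one that is below $-1$.

Let $j_2=j_1+4k$. By (15), $s_j\le-7/12$ for $j_1\le j\le\min(j_2,N-1)$. Since $s_{N-1}=0$, we have $j_2<N-1$. It follows that $x_{j_2+1}<1-7/3<-1$.

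Now let $j_2<j<N$ and suppose $x_{j_2+1},\dots,x_j\le-1$. Then (16) gives $s_j\le-1/2$, so $x_{j+1}\le-1$. By induction $x_N\le-1$, a contradiction. ∎

### D.2 Hiding the Function

Say that a normed space *admits a $\beta$-embedding* if the following online construction is possible. Arbitrary points $w_1,\dots,w_{N-1}$ arrive in order. After $w_t$ arrives, we choose $a_t$ orthogonal to $w_1,\dots,w_t$. At the end we choose $a_N$ orthogonal to all the points. The map $Uw=(\langle a_i,w\rangle)_{i\le N}$ must satisfy two conditions.

**(U1)** If $\|w\|\le1$, then $x=Uw$ has $\|x\|_\infty\le3$, $\|x\|_2^2\le9k$ and

$$
\mathcal D(x):=x_1^2/k+\sum_{i<N}(x_{i+1}-x_i)^2\le\beta .
$$

**(U2)** For every short interval $I$, some $w$ with $\|w\|\le1$ has $Uw=\frac12\mathbf 1_I$.

Note that $\sqrt{\mathcal D}$ is a norm and that $\mathcal D(x)\le5\|x\|_2^2$.

**Lemma D.2 (Resisting oracle).** *Suppose a space admits a $\beta$-embedding with $\beta\ge1$, and let $\rho>0$. For every deterministic method there is a $C^\infty$ function $f$ whose gradient has dual norm above $\epsilon$ at the first $N-1$ queries, and*

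$$
f(0)-\inf f\le\frac{288\epsilon\rho N}{k},\qquad \|\nabla^2f\|\le\frac{Ck\beta\epsilon}{\rho},\qquad \|\nabla^{p+1}f\|\le\frac{C\epsilon}{\rho^p}\quad(p=2,3). \tag{17}
$$

*Proof.* Let $f(w)=24k\epsilon\rho\,h(Uw/\rho)$, and build $U$ from the queries. The vector $Uw_t$ vanishes in all coordinates $i\ge t$. So $f(w_t)$ and $\nabla f(w_t)$ depend only on $a_1,\dots,a_t$, and the answers are consistent with the final function. Lemma D.1 and (U2) give $\|\nabla f(w_t)\|_*>\epsilon$ for $t\le N-1$.

By (U1) and Cauchy–Schwarz, $h\circ U$ has Hessian norm at most $\beta+9\|\psi'\|_\infty/k$. Its derivative of order $p+1$ has norm at most $3^{p+1}\|\psi^{(p)}\|_\infty/k$. Rescaling gives (17). ∎

**Lemma D.3.** *The space $\ell_\infty^{4kN}$ admits a $5k$-embedding.*

*Proof.* Divide the coordinates into $k$ groups of size $4N$. At step $t$, consider the vectors that are supported on group $t\bmod k$ and orthogonal to the points received and to $a_1,\dots,a_{t-1}$. They form a subspace of dimension at least $2N$.

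Let $\chi_t$ be a vertex of the intersection of this subspace with the unit cube. At least $2N$ coordinates of $\chi_t$ equal $\pm1$. Put $a_t=\chi_t/(4N)$, so that $\frac12\le\langle a_t,\chi_t\rangle\le1$.

If $\|w\|_\infty\le1$, Bessel's inequality shows that the numbers $\langle a_i,w\rangle^2$ belonging to one group sum to at most $1$. Hence $\|Uw\|_\infty\le1$ and $\|Uw\|_2^2\le k$, which gives (U1).

The indices of a short interval $I$ belong to distinct groups. So $w=\sum_{i\in I}\chi_i/(2\langle a_i,\chi_i\rangle)$ lies in the unit cube and verifies (U2). ∎

**Lemma D.4.** *There is a normed space of dimension $O(N^{10})$, depending only on $k$ and $N$, that admits a $49$-embedding.*

*Proof.* Let $b=64N^4$ and $\zeta=\frac12N^{-3/2}$. To each word $\sigma$ of length between $1$ and $N$ over $\{1,\dots,b\}$, assign a Euclidean unit vector $\xi_\sigma$, so that distinct words have $|\langle\xi_\sigma,\xi_{\sigma'}\rangle|\le1/b$. Normalized random sign vectors achieve this in dimension $O(b^2N\log b)=O(N^{10})$, by Hoeffding's inequality and a union bound.

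Write $\sigma|i$ for the prefix of length $i$. Take as unit ball the Minkowski sum

$$
\mathcal K=\operatorname{conv}\Big\{\pm\sum_{i\in I}\xi_{\sigma|i}:\ \sigma\text{ of length }N,\ I\text{ a short interval}\Big\}+\{w:\|w\|_2\le1\}.
$$

We build a word $\sigma^*$ one letter at a time. At step $t$, let $\Pi$ be the orthogonal projection onto the span of the points received and $a_1,\dots,a_{t-1}$. Its rank is at most $2N$.

The $b$ vectors for the possible next letters have a Gram matrix of norm at most $2$. Their squared projections therefore sum to at most $4N$, so one of them, $\xi$, has $\|\Pi\xi\|_2\le\zeta/2$. Choose its letter, and let $a_t$ be $\xi-\Pi\xi$ normalized to Euclidean length one. The vectors $a_t$ are orthonormal, and $\|a_t-\xi_{\sigma^*|t}\|_2\le\zeta$.

Since $k\zeta\le1$, the vector $\sum_{i\in I}a_i$ lies in $\mathcal K$. Its image under $U$ is $\mathbf 1_I$, which proves (U2).

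For (U1), take a generator $w=\sum_{l\in I}\xi_{\sigma|l}$. The set $J=\{i\in I:\sigma|i=\sigma^*|i\}$ is a short interval, possibly empty. Every coordinate of $Uw-\mathbf 1_J$ has magnitude at most $k\zeta+k/b\le2k\zeta$, so $\|Uw-\mathbf 1_J\|_2\le1$.

The map $U$ is also a Euclidean contraction. Hence every $x\in U\mathcal K$ is a convex combination of signed indicators of short intervals, plus a vector of Euclidean norm at most $2$. This gives $\|x\|_\infty\le3$, $\|x\|_2\le\sqrt k+2$ and $\sqrt{\mathcal D(x)}\le\sqrt3+2\sqrt5\le7$. ∎

**Proof of Theorems 6.1 and 6.2.** Take $\rho$ to be a sufficiently large constant multiple of $R_p$, so that the last bound in (17) is at most $L_p$. Given $k$, set $N=\lfloor k\Delta/(288\epsilon\rho)\rfloor$. Then Assumption 3.1 holds. For $A_p$ large enough, $N\ge2k$ and $N-1=\Theta(kA_p)$.

For Theorem 6.1, use Lemma D.3 with $k=\lfloor cB_p\rfloor$. For small $c$, the Hessian bound $5Ck^2\epsilon/\rho$ is at most $L_1$. We obtain $N-1=\Theta(A_pB_p)$, using $4kN=O(\Delta L_1\epsilon^{-2})$ coordinates.

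For a general block structure, apply the function to $4kN$ of the diagonal entries of the blocks. These entries are bounded by the spectral norm, so the assumptions still hold. The gradient is diagonal in each block, so its nuclear norm equals the $\ell_1$ norm of those entries.

For Theorem 6.2, use Lemma D.4 with $k=\lfloor cB_p^2\rfloor$. For small $c$, the Hessian bound $49Ck\epsilon/\rho$ is at most $L_1$. We obtain $N-1=\Theta(A_pB_p^2)=\Theta(\Delta L_1\epsilon^{-2})$. ∎

## E Useful Lemmas

We use the noncommutative Grothendieck inequality of Pisier (1978), in the form proved by Haagerup (1985): *for a bounded complex bilinear form $V$ on a $C^*$-algebra, there are states $\varphi_1,\dots,\varphi_4$ such that, for all $x,y$,*

$$
|V(x,y)|\le\|V\|\,\big(\varphi_1(x^*x)+\varphi_2(xx^*)\big)^{1/2}\big(\varphi_3(y^*y)+\varphi_4(yy^*)\big)^{1/2}. \tag{18}
$$

A state is a positive linear functional of norm one.

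**Lemma E.1 (Total curvature).** *Let $H$ be a bilinear form on $\mathcal W$ with $\|H\|\le L_1$. If $Z_t\in\mathcal W$ satisfy $\sum_tZ_tZ_t^\top\preceq\Gamma^2I$ and $\sum_tZ_t^\top Z_t\preceq\Gamma^2I$, then $\sum_tH[Z_t,Z_t]\le4L_1\Gamma^2$.*

*Proof.* Pad the matrices of $\mathcal W$ with zeros to make them square. Discarding all entries outside the blocks is a contraction in the spectral norm. So $H$ extends to all real square matrices with the same norm. Let $V$ be the complex bilinear extension.

Given complex $x,y$, multiply $x$ by a phase so that $V(x,y)\ge0$. Then

$$
V(x,y)=H[\operatorname{Re}x,\operatorname{Re}y]-H[\operatorname{Im}x,\operatorname{Im}y].
$$

Taking real or imaginary parts entrywise does not increase the spectral norm, so $\|V\|\le2L_1$. Apply (18) with $x=y=Z_t$, sum over $t$, and use Cauchy–Schwarz. The sum is at most $2L_1\cdot2\Gamma^2$. ∎

**Lemma E.2 (Sum of normalized increments).** *If $0\prec aI\preceq V_0\preceq\dots\preceq V_T\preceq bI$, then*

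$$
\sum_{t=1}^TV_t^{-1/2}(V_t-V_{t-1})V_t^{-1/2}\preceq\Big(\frac{4+\log(b/a)}{\pi}\Big)^2I .
$$

*Proof.* For positive definite $A$ and $B$,

$$
A^{-1}-B^{-1}-B^{-1}(B-A)B^{-1}=(A^{-1}-B^{-1})A(A^{-1}-B^{-1})\succeq0 .
$$

Let $F_t=(V_t-V_{t-1})^{1/2}$ and let $x$ be a Euclidean unit vector. Apply the display with $A=V_{t-1}+sI$ and $B=V_t+sI$, and telescope:

$$
\sum_t\|F_t(V_t+sI)^{-1}x\|_2^2\le\frac1{a+s}-\frac1{b+s}.
$$

Since $V_t^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}(V_t+sI)^{-1}ds$, Minkowski's inequality gives

$$
\Big(\sum_t\|F_tV_t^{-1/2}x\|_2^2\Big)^{1/2}\le\frac1\pi\int_0^\infty\sqrt{\frac{b-a}{s(a+s)(b+s)}}\,ds .
$$

The integrand is at most $(as)^{-1/2}$ on $[0,a]$, at most $1/s$ on $[a,b]$, and at most $\sqrt b\,s^{-3/2}$ on $[b,\infty)$. These ranges contribute at most $2$, $\log(b/a)$ and $2$. ∎

**Lemma E.3 (Landau's inequality).** *Under Assumptions 3.2 and 3.3 with $p=3$, the Hessian is $\sqrt{2L_1L_3}$-Lipschitz.*

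*Proof.* Fix $w$ and unit vectors $u,v,z$, and let $\varphi(s)=\nabla^2f(w+sz)[u,v]$. Then $|\varphi|\le L_1$ and $\varphi'$ is $L_3$-Lipschitz. Hence $|\varphi(s)-\varphi(-s)-2s\varphi'(0)|\le L_3s^2$, which gives $|\varphi'(0)|\le L_1/s+L_3s/2$ for all $s>0$. Taking $s=\sqrt{2L_1/L_3}$ shows that $\|\nabla^3f(w)\|\le\sqrt{2L_1L_3}$. ∎
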